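# Mixed Equilibria and Price Spikes in Linear Supply Function Bidding

Claude

*Autonomous unpublished manuscript*

***Abstract*— When $n\ge3$ customers with convex costs bid linear supply functions to cover an inelastic deficit, and the price is not capped, the game is known to have exactly one pure Nash equilibrium. We show that it also has a continuum of mixed equilibria, with arbitrarily large profits for all customers. At every mixed equilibrium, the price either has finite variance or has a Pareto tail of index $n/(n-1)$, whose constant we express through the profits. If the marginal costs have elasticity at most two, the pure equilibrium is the only correlated equilibrium with a lighter tail, and an arbitrarily small price-responsive reserve makes the correlated equilibrium unique. For identical customers with quadratic costs, the pure equilibrium is efficient, while the worst-case efficiency loss over mixed equilibria is of order $n$.**

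***Index Terms*— Demand response, Supply function bidding, Mixed equilibrium, Correlated equilibrium, Price spikes, Efficiency loss.**

## I. Introduction

A utility company that buys load reductions in a market would like to predict what it will pay. Unrestricted supply function bidding makes this difficult, because it can have many equilibria [2]. One remedy is to allow only a one-parameter family of bids. Li, Chen and Dahleh [1] let each customer bid the slope of a linear supply function against a fixed deficit. With $n\ge3$ customers, they prove that the pure Nash equilibrium is unique and that nobody sheds half of the deficit. For identical customers, it is efficient and its price is $(n-1)/(n-2)$ times the competitive price.

Equilibrium and efficiency results are also available for other parameterizations and for networks [3], [4], [5], [6]. Like [1], they concern pure strategies. Random or unstable bids in electricity auctions have been explained by capacity limits and stepped offers [7], [8]. Neither feature is present in [1], where the profit is smooth and the best response to any positive total of rival bids is unique.

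This paper asks whether the prediction of [1] survives when customers may randomize. It does not. The profit of a customer is single-peaked in its bid, but its expected profit need not be. A very small bid pays when all rivals happen to bid little as well, and we show that such rare events can sustain themselves. Our findings, for $n\ge3$ and no price cap, are as follows.

- For all costs allowed in [1], there is a continuum of mixed equilibria with arbitrarily large profits.
- Consider any mixed equilibrium whose price $p$ has infinite variance. With a unit deficit and expected profits $v_1,\dots,v_n$,
$$\mathbb P(p\ge x)\sim\frac{(v_1\cdots v_n)^{1/(n-1)}}{\Gamma\!\left(1+\frac n{n-1}\right)}\;x^{-n/(n-1)},\qquad x\to\infty.$$
 More competitors therefore make the tail heavier.
- If each cost $C_i$ has $C_i'(q)/q^2$ nonincreasing, this law holds at every mixed equilibrium except the pure one. The pure equilibrium is then the only correlated equilibrium with a lighter tail. The latter statement fails if the exponent $2$ is replaced by any larger number.
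- When profits are high, the largest load is on average a constant fraction of the deficit, whatever the number of customers.

The closest earlier results concern Bertrand competition. Baye and Morgan [9] and Kaplan and Wettstein [10] showed that unbounded revenue permits profitable mixed equilibria. Palazzotto and Cristi [11] recently used a related construction to prove unbounded inefficiency in first-price procurement. The idea that unbounded prices can sustain profits is due to this literature, and the exponent $n/(n-1)$ can be read off its formulas for unit demand.

Those games have a single winner and discontinuous payoffs, and their equilibria are found by making sellers indifferent over an interval of prices. Here all active customers share the load at one price. With polynomial costs, indifference over an interval is impossible (Remark 1). We therefore prove existence by a fixed point argument and derive the tail law without a formula for the strategies. The existence proof uses randomly inactive bidders, a device found in [12]. The uniqueness proof averages first-order conditions, as Ui [13] does for concave games; see [14] for correlated equilibria in Bertrand competition. To our knowledge, the mixed and correlated equilibria of the game in [1] have not been analyzed before.

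Section II presents the model. Section III constructs the mixed equilibria and derives the tail law. Section IV gives conditions that select the pure equilibrium. Section V studies efficiency, and Section VI specializes to quadratic costs.

## II. System Model: Randomized Bidding

### A. The bidding game

There are $n\ge3$ customers, and load is measured so that the deficit equals $1$. As in [1], the cost $C_i:[0,1]\to\mathbb R$ of shedding load is continuously differentiable, strictly increasing and convex, with $C_i(0)=0$. We write
$$\Lambda=\max_iC_i'(1),\qquad \delta=\frac1{n-1},\qquad \gamma=1+\delta=\frac n{n-1}.$$
Both $C_i$ and $C_i'$ are bounded by $\Lambda$, and $1<\gamma<2$.

Customer $i$ bids $b_i\ge0$ and sheds $b_ip$ at price $p$. Let $B=\sum_ib_i$ and $B_{-i}=B-b_i$. We also allow the utility company to cover an amount $\epsilon p$ from a *reserve*, where $\epsilon\ge0$. The market of [1] has $\epsilon=0$, and this value is understood unless a reserve is mentioned. Market clearing gives
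$$p=\frac1{B+\epsilon},\qquad q_i=b_ip.$$
The profit of customer $i$ is $u_i(b_i,B_{-i}+\epsilon)$, where
$$u_i(z,y)=\frac z{(z+y)^2}-C_i\Big(\frac z{z+y}\Big),\qquad u_i(0,0)=0.$$
Its derivative with respect to $b_i$ is
$$g_i=p^2(1-2q_i)-p(1-q_i)C_i'(q_i).\tag{1}$$

We recall the pure equilibrium. For $p>0$, let $s_i(p)$ be the unique $s\in[0,1/2)$ such that
$$C_i'(s)\ge p\,\frac{1-2s}{1-s},\quad\text{with equality if }s>0.\tag{2}$$
The function $s_i$ is continuous, rises from $0$ to $1/2$, and is strictly increasing where positive. Hence $\epsilon p+\sum_is_i(p)=1$ has a unique root $p^*$, which is continuous in $\epsilon\ge0$.

The bids $b_i^*=s_i(p^*)/p^*$ satisfy the first-order conditions. They form an equilibrium because $u_i=q(1-q)/y-C_i(q)$ is concave in $q=z/(z+y)$. For $\epsilon=0$ this is the only pure equilibrium [1, Theorem 3]. We denote its profits by $v_i^*$.

### B. Mixed and correlated equilibria

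**Definition 1** *A random bid vector $b$ is a correlated equilibrium if, for each $i$, the bid $b_i$ almost surely maximizes $\mathbb E[u_i(z,B_{-i}+\epsilon)\mid b_i]$ over $z\ge0$. It is a mixed equilibrium if, in addition, the bids are independent. An equilibrium is calm if $\mathbb Ep^2<\infty$, and spiky otherwise.*

These expectations are finite, since $u_i(0,y)=0$ and $-\Lambda\le u_i(z,y)\le1/z$ for $z>0$. For independent bids we use the notation
$$F_i(z)=\mathbb P(b_i\le z),\qquad U_i(z)=\mathbb E\,u_i(z,B_{-i}+\epsilon),\qquad R_i(z)=\mathbb E\frac z{(z+B_{-i}+\epsilon)^2}.$$
Thus $0\le R_i(z)-U_i(z)\le\Lambda$ for $z>0$. At a mixed equilibrium, customer $i$ earns $v_i=\max_zU_i(z)\in[0,\infty)$.

**Lemma 1** *Let $\epsilon\ge0$. At a correlated equilibrium, almost surely $B_{-i}+\epsilon>0$, and $\mathbb E[g_i\mid b_i]=0$ on $\{b_i>0\}$. At a calm one, also $\mathbb E[g_i\mid b_i]\le0$ on $\{b_i=0\}$.*

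*Proof:* If $B_{-i}+\epsilon=0$ has positive conditional probability, the conditional profit tends to infinity as $z\downarrow0$ and has no maximizer. The other claims are first-order conditions. Differentiation under the expectation is justified by $|\partial_zu_i|\le(z+y)^{-2}+\Lambda(z+y)^{-1}$. ■

## III. Price Spikes at Mixed Equilibria

### A. A gap in the tail of the price

We first test an equilibrium against deviations that add a fixed amount to a bid. For a correlated equilibrium with $\mathbb Ep<\infty$ and for $t>0$, define
$$W(t)=\sum_i\mathbb E\big[u_i(b_i,B_{-i})-u_i(b_i+t,B_{-i})\big]\ge0,\qquad h(t)=\mathbb E\frac{t^{1-\delta}}{B(B+t)}.$$

**Lemma 2** *For such an equilibrium,*
$$0\le(n-1)t^\gamma h'(t)+W(t)\le(n-1)\Lambda t\,\mathbb Ep.\tag{3}$$
*The limit $h(0^+)\in[0,\infty]$ exists. If it is zero, then $\mathbb Ep^2\le\frac{n-1}{n-2}\Lambda\,\mathbb Ep$.*

*Proof:* Summed over the $n$ unilateral deviations, the gain in revenue depends only on $B$:
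$$\frac{B+nt}{(B+t)^2}-\frac1B=\frac{t\,((n-2)B-t)}{B(B+t)^2}=(n-1)t^\gamma\frac{\partial}{\partial t}\frac{t^{1-\delta}}{B(B+t)}.$$
The deviation of customer $i$ raises its load by $t(1-q_i)/(B+t)$. The summed increase in cost therefore lies between $0$ and $(n-1)\Lambda tp$. Taking expectations gives (3).

Since $W\ge0$, we have $h'(t)\le\Lambda t^{-\delta}\mathbb Ep$. Thus $h(t)-\Lambda t^{1-\delta}\mathbb Ep/(1-\delta)$ is nonincreasing, and $h(0^+)$ exists. If the limit is zero, then
$$\mathbb E\frac1{B(B+t)}\le\frac{\Lambda\,\mathbb Ep}{1-\delta}\quad\text{for all }t>0.$$
Let $t\downarrow0$ to finish. ■

**Theorem 1** *Every correlated equilibrium with $\mathbb P(p\ge x)=o(x^{-\gamma})$ as $x\to\infty$ is calm. Every calm one has $\mathbb Ep\le\frac{n-1}{n-2}\Lambda$.*

*Proof:* Let $F(y)=\mathbb P(B\le y)$. We have $\frac1{B(B+t)}=\int_B^\infty\frac{2y+t}{y^2(y+t)^2}\,dy$, so Fubini's theorem gives
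$$h(t)=\int_0^\infty\frac{F(tx)}{(tx)^\gamma}\,\omega(x)\,dx,\qquad \omega(x)=x^{\gamma-2}\frac{2x+1}{(x+1)^2}.\tag{4}$$
The weight $\omega$ is integrable because $1<\gamma<2$.

Under the tail hypothesis, $\mathbb Ep<\infty$, and $F(y)/y^\gamma$ is bounded and tends to $0$ as $y\downarrow0$. Dominated convergence gives $h(0^+)=0$. By Lemma 2,
$$(\mathbb Ep)^2\le\mathbb Ep^2\le\frac{n-1}{n-2}\Lambda\,\mathbb Ep<\infty.$$
Finally, every calm equilibrium satisfies the tail hypothesis by Markov's inequality. ■

### B. Existence of spiky equilibria

Let $v_k^0$ be the supremum of the profit of customer $k$ over calm mixed equilibria. Theorem 1 gives $v_k^0\le2\Lambda$.

**Theorem 2** *For every customer $k$ and every $v>v_k^0$, there is a spiky mixed equilibrium with $v_k=v$ and with $v_i\ge v/4-\Lambda$ for all $i$.*

*Proof:* We introduce a small reserve and let each bid be replaced by zero with a probability $\eta$, which is tuned to give customer $k$ the profit $v$. We then remove both perturbations.

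*Step 1: a fixed point.* Fix $M\ge1$ with $1/M<\min_iC_i'(1/(n+1))$. Take $\epsilon\in(0,1]$ with $1/(4\epsilon)-\Lambda>v$. If the rivals bid at most $M$ and $b_i\ge M$, then $p\le1/M$ and $q_i\ge1/(n+1)$. In that case
$$g_i\le p(1-q_i)\big(p-C_i'(q_i)\big)<0.$$
So best responses within $[0,M]$ are also best responses within $[0,\infty)$.

Given $\eta\in[0,1]$ and probability measures $\nu_1,\dots,\nu_n$ on $[0,M]$, let the bids be independent. The bid $b_i$ is zero with probability $\eta$ and is otherwise drawn from $\nu_i$. Put $w_i=\max_zU_i(z)$. Map $(\eta,\nu)$ to the set of $(\eta',\nu')$ such that $\eta'$ maximizes $\eta'(v-w_k)$ over $[0,1]$ and each $\nu_i'$ is supported on the maximizers of $U_i$.

In the weak topology, $U_i(z)$ is jointly continuous in $(z,\eta,\nu)$. The correspondence thus has a closed graph and nonempty convex values on a compact convex subset of a locally convex space. Every such correspondence has a fixed point [15]. Fix one.

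Bidding $z=\epsilon$ shows that
$$w_k\ge\frac{\eta^{n-1}}{4\epsilon}-\Lambda.\tag{5}$$
If $\eta=1$, then $w_k>v$, which forces $\eta=0$. Hence $\eta<1$. It follows that $w_k\ge v$, with equality if $\eta>0$.

*Step 2: bounds independent of $\epsilon$.* If $\eta=0$, the bids form a calm mixed equilibrium of the market with reserve $\epsilon$. Summing $\mathbb Eg_i\le0$ gives $(n-2)\mathbb Ep^2\le n\Lambda\,\mathbb Ep$. Therefore
$$\mathbb Ep^2\le9\Lambda^2\quad\text{if }\eta=0.\tag{6}$$
In all cases, then, $w_k\le\max\{v,3\Lambda\}$. By (5), $\eta\to0$ as $\epsilon\to0$.

For $i\ne j$ and $z,a>0$, put $X=\epsilon+\sum_{l\ne i,j}b_l$ and $Q=\mathbb E[z/(z+X)^2]$. Independence gives $R_i(z)\le F_j(a)Q+z/a^2$ and $R_j(z)\ge F_i(z)Q/4$. If $z$ is in the support of $\nu_i$ and $F_i(z)>0$, we obtain
$$w_i\le\frac{4F_j(a)(w_j+\Lambda)}{F_i(z)}+\frac z{a^2}.\tag{7}$$
This also holds when such a point $z$ is zero, since then $w_i=0$. Take $z$ to be the largest point of the support and let $a\to\infty$. This yields
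$$w_i\le4(w_j+\Lambda)\quad\text{for all }i\ne j.\tag{8}$$
In particular, all the $w_i$ are bounded uniformly in $\epsilon$.

*Step 3: the limit.* Now mark the objects of Step 1 with a superscript $\epsilon$. Choose a sequence $\epsilon\to0$ along which the law of each $b_i^\epsilon$ converges weakly and each $w_i^\epsilon$ converges to some $v_i\ge0$. We may assume that $\eta^\epsilon$ is either always zero or always positive. Let $b$ have independent coordinates with the limiting laws.

For $z>0$, the function $u_i(z,\cdot)$ is bounded and continuous, and $|\partial_zu_i|\le z^{-2}+\Lambda/z$. Hence $U_i^\epsilon\to U_i$ locally uniformly on $(0,\infty)$, and $U_i\le v_i$ everywhere. Each positive point in the support of $b_i$ is a limit of support points of $\nu_i^\epsilon$, so $U_i=v_i$ at that point.

It remains to show that a zero bid, if used, is optimal. Suppose $\mathbb P(b_i=0)=2m>0$. Since $U_i$ is bounded above, $B_{-i}>0$ almost surely. By independence, some $j\ne i$ has $F_j(0)=0$.

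Let $z^\epsilon=\min\{z\ge0:F_i^\epsilon(z)\ge m\}$. Then $z^\epsilon\to0$, and $z^\epsilon$ lies in the support of $\nu_i^\epsilon$ once $\eta^\epsilon<m$. Applying (7) and using $\limsup F_j^\epsilon(a)\le F_j(a)$ gives
$$v_i\le4F_j(a)(v_j+\Lambda)/m\quad\text{for every }a>0.$$
Letting $a\downarrow0$ gives $v_i=0=U_i(0)$.

Thus $b$ is a mixed equilibrium with $v_k\ge v>v_k^0$, so it is spiky. If $\eta^\epsilon$ were always zero, (6) and Fatou's lemma would make it calm. Hence $\eta^\epsilon>0$ and $v_k=v$. The bound on the other profits follows from (8). ■

### C. The law of the spikes

The next theorem applies to all spiky mixed equilibria, however they are obtained.

**Theorem 3** *At every spiky mixed equilibrium, all profits $v_i$ are positive. With $V=(v_1\cdots v_n)^{\delta}$, we have:*

1) *$\mathbb P(p\ge x)\sim Vx^{-\gamma}/\Gamma(1+\gamma)$ as $x\to\infty$.*
2) *$\mathbb P(b_i\le y)\sim Vy^{\delta}/\big(v_i\Gamma(1+\delta)\big)$ as $y\downarrow0$.*
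3) *Conditionally on $p\ge x$, the loads $(q_1,\dots,q_n)$ converge in law to the Dirichlet$(\delta,\dots,\delta)$ distribution as $x\to\infty$.*

We use Karamata's Tauberian theorem [16, Section XIII.5] in the following form. Let $\mu$ be a measure on $[0,\infty)$ whose Laplace transform $\hat\mu(\theta)$ is finite for $\theta>0$, and let $a,\rho>0$. Then $\hat\mu(\theta)\sim a\theta^{-\rho}$ as $\theta\to\infty$ if and only if $\mu[0,y]\sim ay^\rho/\Gamma(1+\rho)$ as $y\to0$. The same holds with $0$ and $\infty$ interchanged.

*Proof: Step 1: upper bounds.* Let $A=4(\max_iv_i+\Lambda)$. Since no deviation is profitable,
$$\mathbb P(B_{-i}\le z)\le4zR_i(z)\le Az.\tag{9}$$
Thus $\prod_{j\ne i}F_j(y)\le\mathbb P(B_{-i}\le ny)\le Any$. Multiplying over $i$ and taking the $(n-1)$th root gives
$$F(y)\le\prod_jF_j(y)\le(Any)^\gamma.\tag{10}$$
So $\mathbb Ep<\infty$, and $h$ is bounded by (4). Also, $R_i(z)-U_i(z)\to0$ as $z\downarrow0$, by dominated convergence and $B_{-i}>0$.

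*Step 2: lower bounds.* The equilibrium is spiky, so Lemma 2 gives $h(0^+)>0$. By (10), there is $\tau>1$ such that the part of (4) outside $[1/\tau,\tau]$ is at most $h(0^+)/2$ for every $t$. The remaining part is at most $F(\tau t)(t/\tau)^{-\gamma}\int\omega$. Hence $F(y)\ge cy^\gamma$ for some $c>0$ and all small $y$.

Since $F(y)\le F_i(y)\,\mathbb P(B_{-i}\le y)$, inequality (9) gives
$$F_i(y)\ge(c/A)\,y^\delta\quad\text{for small }y.\tag{11}$$
Consequently $\mathbb P(B_{-i}\le ny)\ge(c/A)^{n-1}y$. By (9), $v_i\ge\liminf_{z\downarrow0}R_i(z)>0$.

*Step 3: all small bids are nearly optimal.* Divide (3) by $t^\gamma$ and integrate. Since $h$ is bounded and $\gamma<2$, we get $\int_0^1W(t)t^{-\gamma}dt<\infty$. It follows that $\int_z^{3z}W(t)\,dt=o(z^\gamma)$ as $z\downarrow0$.

By independence, $W(t)=\sum_i\mathbb E[v_i-U_i(b_i+t)]$, and every integrand is nonnegative. Keeping only customer $i$ and the event $b_i\le z$ gives
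$$\int_z^{3z}W(t)\,dt\ge F_i(z)\int_{2z}^{3z}\big(v_i-U_i(x)\big)\,dx.$$
Together with (11) and $R_i-U_i\to0$, this shows that
$$\frac1z\int_{2z}^{3z}|v_i-R_i(x)|\,dx\to0.$$
We also have $|R_i'(x)|\le R_i(x)/x\le A/x$. The functions $t\mapsto R_i(zt)$ therefore have a common Lipschitz constant on $[2,3]$, so their convergence in mean implies uniform convergence. Hence
$$R_i(z)\to v_i\quad\text{as }z\downarrow0.\tag{12}$$

*Step 4: inversion.* Let $L_i(\theta)=\mathbb Ee^{-\theta B_{-i}}$. By (12),
$$\int_0^\infty e^{-z\theta}\,\theta L_i(\theta)\,d\theta=\frac{R_i(z)}z\sim\frac{v_i}z\quad\text{as }z\downarrow0.$$
Karamata's theorem gives $\int_0^T\theta L_i(\theta)\,d\theta\sim v_iT$ as $T\to\infty$. For $\lambda>1$, the integral over $[T,\lambda T]$ is thus asymptotic to $v_i(\lambda-1)T$. By monotonicity, it lies between $L_i(\lambda T)(\lambda^2-1)T^2/2$ and $L_i(T)(\lambda^2-1)T^2/2$. Letting $\lambda\downarrow1$ shows that $L_i(\theta)\sim v_i/\theta$ as $\theta\to\infty$.

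Independence now gives
$$\mathbb Ee^{-\theta B}=\Big(\prod_iL_i(\theta)\Big)^\delta\sim V\theta^{-\gamma},\qquad \mathbb Ee^{-\theta b_i}=\frac{\mathbb Ee^{-\theta B}}{L_i(\theta)}\sim\frac V{v_i}\theta^{-\delta}.$$
A second application of Karamata's theorem proves 1) and 2).

By 2), the measure $y^{-\delta}\mathbb P(b_i/y\in\cdot)$, restricted to $[0,1]$, converges weakly to a positive multiple of $x^{\delta-1}dx$. Take products and condition on $B\le y$. Then $b/y$ converges in law to the density proportional to $\prod_ix_i^{\delta-1}$ on $\{x\ge0:\sum_ix_i\le1\}$. Under this density, $x/\sum_ix_i$ is Dirichlet$(\delta,\dots,\delta)$, which proves 3). ■

The theorem reverses two structural properties of the pure equilibrium. First, every customer is active, however high its cost, and the limiting allocation in a spike does not depend on the costs. Second, one customer usually carries most of the load in a spike. Each limiting share has distribution function $x^\delta$, so the probability that some share exceeds $1/2$ tends to $n(1-2^{-\delta})>\ln2$.

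**Remark 1** *For polynomial costs, $U_i$ is analytic on $(0,\infty)$ and tends to $-C_i(1)<0$ at infinity. Its positive maximizers are therefore bounded and isolated, an argument used for contests in [17]. In a spiky mixed equilibrium, each customer then randomizes over a sequence of bids decreasing to zero. By part 2), the ratio of consecutive bids tends to one.*

## IV. Selecting the Pure Equilibrium

We next identify the calm equilibria under a growth condition on the costs.

**Assumption 1** *For each $i$, the function $C_i'(q)/q^2$ is nonincreasing on $(0,1]$.*

This says that marginal costs have elasticity at most two. It covers concave marginal costs and polynomial costs of degree at most three with nonnegative coefficients. In particular, it covers all the examples in [1].

**Lemma 3** *Let Assumption 1 hold and let $\epsilon\ge0$. If $b\ne b^*$ and $B_{-i}+\epsilon>0$ for all $i$, then $\sum_i(b_i^*-b_i)g_i(b)>0$.*

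*Proof:* Choose the unit of money so that $p^*=1$. Fix $i$ and drop the index. Write $s=b_i^*\in[0,1/2)$ and $c=(1-2s)/(1-s)\in(0,1]$, and note that $q<1$. By (1),
$$(b_i^*-b_i)g_i=(ps-q)\big[p(1-2q)-(1-q)C'(q)\big]=T_i+p(p-1)(s-q),$$
where
$$T_i=\frac{p(q-s)^2}{1-s}+cq(p-1)\big[p(1-s)-(1-q)\big]-(1-q)\big(C'(q)-c\big)(ps-q).\tag{13}$$
To check this identity, cancel the terms containing $C'(q)-c$. The remaining quadratics in $p$ have the same leading coefficient and agree at $p=0$ and $p=1$.

Market clearing gives $\sum_i(b_i^*-q_i)=\epsilon(p-1)$. The sum in the lemma is therefore $\sum_iT_i+\epsilon p(p-1)^2$. It suffices to prove that $T_i\ge0$, with equality only if $b_i=b_i^*$.

*Case 1: $(C'(q)-c)(ps-q)\le0$.* By (2), this includes $s=0$. Put $\alpha=\sqrt{1-s}$ and $\beta=\sqrt{1-q}$. Then
$$\frac{(q-s)^2}{1-s}\ge(\alpha-\beta)^2,\qquad (p-1)(p\alpha^2-\beta^2)=(p\alpha-\beta)^2-p(\alpha-\beta)^2.$$
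Hence
$$T_i\ge p(1-cq)(\alpha-\beta)^2+cq(p\alpha-\beta)^2\ge0.$$
If $T_i=0$, then $q=s$, and either $q=0$ or $p=1$. In both cases $b_i=q/p=s$.

*Case 2: $(C'(q)-c)(ps-q)>0$.* Now $s>0$ and $c=C'(s)$, and $r=q/s$ lies strictly between $1$ and $p$. Let $D=(r^2-1)(p-r)>0$. Assumption 1 gives $|C'(q)-c|\le c|r^2-1|$, so the term subtracted in (13) is at most $cs(1-q)D$. Using $1-q=(1-s)+s(1-r)$, we find
$$T_i\ge\frac{p(q-s)^2}{1-s}+cs(1-s)\big[r(p-1)^2-D\big]+cs^2(r-1)\big[r(p-1)+D\big].$$
The first term is positive. The second is nonnegative, because
$$r(p-1)^2-D=r(p-r)^2+p(r-1)^2.$$
The third is positive if $1<r<p$. If $p<r<1$, then $D\le r-p\le r(1-p)$, so it is again nonnegative. Thus $T_i>0$. ■

**Theorem 4** *Suppose Assumption 1 holds.*

1) *Without a reserve, $b^*$ is the only correlated equilibrium with $\mathbb P(p\ge x)=o(x^{-n/(n-1)})$.*
2) *With any reserve $\epsilon>0$, the pure equilibrium is the only correlated equilibrium. It converges to the equilibrium of [1] as $\epsilon\downarrow0$.*

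*Proof:* The equilibria in question are calm, by Theorem 1 in the first case and by $p\le1/\epsilon$ in the second. Since $|(b_i^*-b_i)g_i|\le(b_i^*p+1)(p+\Lambda)$, this variable is integrable. Lemma 1 gives $\mathbb E[(b_i^*-b_i)g_i]\le0$ for each $i$. Summing and applying Lemma 3 shows that $b=b^*$ almost surely. The convergence follows from the continuity of $p^*$ in $\epsilon$. ■

**Corollary 1** *Suppose Assumption 1 holds and there is no reserve.*

1) *Every mixed equilibrium other than $b^*$ obeys Theorem 3.*
2) *For each $k$, every $v\ge v_k^*$ is the profit of customer $k$ at some mixed equilibrium.*
3) *For $\rho>0$, the condition $\mathbb Ep^\rho<\infty$ singles out $b^*$ among mixed equilibria, or among correlated equilibria, if and only if $\rho\ge n/(n-1)$.*

*Proof:* By Theorem 4, the only calm equilibrium is $b^*$. This gives 1). It also gives $v_k^0=v_k^*$, so 2) follows from Theorem 2. For 3), a finite moment of order $\gamma$ implies the tail condition of Theorem 4. Conversely, spiky mixed equilibria exist and have finite moments of every order below $\gamma$. ■

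For correlated equilibria, the exponent in Assumption 1 is the best possible. The proof is in the Appendix.

**Theorem 5** *For every $\kappa>2$, there is a market of identical customers, with $C'(q)/q^\kappa$ nonincreasing, that has a correlated equilibrium whose price is bounded and not constant.*

## V. Efficiency Loss of the Mixed Equilibria

We return to general convex costs. Theorem 3 shows that the load is concentrated during extreme spikes. When profits are high, it is also concentrated on average.

**Theorem 6** *At every mixed equilibrium with $v_i\ge\Lambda/2$ for all $i$,*
$$\mathbb E\big[\max_iq_i\big]\ge\sigma:=1/126.$$

We have not optimized $\sigma$. What matters is that it depends on neither $n$ nor the costs.

*Proof:* Let $z$ be an optimal bid of customer $i$. It is positive because $v_i>0$. Put $q=z/(z+B_{-i})$. The first-order condition, multiplied by $z^2$, gives
$$\mathbb E[q^2(1-2q)]=z\,\mathbb E[q(1-q)C_i'(q)]\le z\Lambda/4.$$
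Also $\mathbb Eq^2=zR_i(z)\ge z\Lambda/2$. Together these give $\mathbb Eq^2\le4\,\mathbb Eq^3$. In terms of $\ell(\theta)=\mathbb Ee^{-\theta B_{-i}/z}$, this reads
$$\int_0^\infty\theta(1-2\theta)e^{-\theta}\ell(\theta)\,d\theta\le0.$$
The function $\ell$ is decreasing. So the integral over $[0,1/4]$ is at least $e^{-1/4}\ell(1/4)/48$, and the integral over $[1/2,\infty)$ is at least $-5e^{-1/2}\ell(1/2)$. The remaining part is nonnegative. Hence $\ell(1/4)/\ell(1/2)\le240e^{-1/4}$.

Let $m=\sum_{j\ne i}\mathbb E[b_j\mathbf 1_{\{b_j\le z\}}]/z$. By independence,
$$-\frac{\ell'(\theta)}{\ell(\theta)}=\sum_{j\ne i}\frac{\mathbb E[(b_j/z)e^{-\theta b_j/z}]}{\mathbb Ee^{-\theta b_j/z}}\ge me^{-\theta}.$$
Integrating over $[1/4,1/2]$ gives
$$m\le\frac{\ln240-1/4}{e^{-1/4}-e^{-1/2}}<31.\tag{14}$$

Now let $Z=\max_jb_j$, and let $I$ be the first index attaining the maximum. The distribution function of $Z$ is $\prod_jF_j$, so the event $\mathcal E=\{\prod_jF_j(Z)\ge1/2\}$ has probability at least $1/2$.

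Given $I=i$ and $Z=z$, each other bid is conditioned on $b_j<z$ or on $b_j\le z$. In either case its mean is at most $\mathbb E[b_j\mathbf 1_{\{b_j\le z\}}]/F_j(z)$. On $\mathcal E$ we have $F_j(z)\ge1/2$, so (14) yields $\mathbb E[B/Z\mid\mathcal E]\le63$. Jensen's inequality gives $\mathbb E[Z/B]\ge1/126$. ■

## VI. A Special Case: Quadratic Costs

Suppose $C_i(q)=a_iq^2$ with $a_i>0$. Changing the deficit from $1$ to $d$ then multiplies every profit by $d^2$. It is observed in [1] that the pure equilibrium bids do not depend on $d$. The same is true of the mixed equilibria, so uncertainty about the deficit does not eliminate the spiky ones.

Following [1], define the efficiency loss as the ratio of the expected total cost to the minimum total cost.

**Corollary 2** *For $n\ge3$ customers with the same quadratic cost, the supremum of the efficiency loss over mixed equilibria lies between $\sigma^2n$ and $n$.*

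*Proof:* Equal shares minimize the total cost, so the efficiency loss is $n\,\mathbb E\sum_iq_i^2\le n$. Theorem 2 with $v=6\Lambda$ provides an equilibrium with all $v_i\ge\Lambda/2$. By Theorem 6, it satisfies $\mathbb E\sum_iq_i^2\ge(\mathbb E\max_iq_i)^2\ge\sigma^2$. ■

At the pure equilibrium of the same market, the ratio is exactly $1$ [1, Corollary 4]. Once customers can randomize, a large and homogeneous population no longer guarantees efficiency.

## VII. Conclusion

Linear supply function bidding with at least three customers, an inelastic deficit and no price cap always has a continuum of spiky mixed equilibria. All of them obey the same tail law. Under Assumption 1 they are the only mixed equilibria besides the pure one, and any positive reserve removes them.

Two questions remain open. Theorem 5 uses correlation, and we do not know whether a calm mixed equilibrium must be pure for all convex costs. Our existence proof is also not constructive, and we do not know whether natural learning rules can reach a spiky equilibrium.

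## Appendix

Here we prove Theorem 5. Let $c(0)=0$ and $c'(r)=1+(r/8)^\kappa$, and give each customer the cost $C(q)=c(nq)/n$. Then $C'(q)/q^\kappa$ is decreasing. Let $m$ be a large integer and let $n$ be a multiple of $10m$. Write bids as $\zeta/n$.

A mediator draws one of three states with probability proportional to its weight. It assigns the bids to the customers uniformly at random and tells each customer only its own bid.

| Weight | Recommended bids | Price |
|---|---|---|
| $1$ | a fraction $1/2$ has $\zeta=3$; the rest have $\zeta=0$ | $2/3$ |
| $\pi_1$ | a fraction $1/10$ has $\zeta=3$; the rest have $\zeta=1/2$ | $4/3$ |
| $\pi_2$ | a fraction $2/m$ has $\zeta=1/2$; the rest have $\zeta=0$ | $m$ |

In a state with price $p$, a customer who is told $\zeta_0$ and bids $\zeta$ moves the price to $\tilde p=(1/p+(\zeta-\zeta_0)/n)^{-1}$. Its profit, multiplied by $n$, is $\zeta\tilde p^2-c(\zeta\tilde p)$. As $n\to\infty$, this converges in $C^2$ on compact intervals to the strictly concave function
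$$f_p(\zeta)=\zeta p^2-c(\zeta p),\qquad f_p'(\zeta)=p\big(p-1-(\zeta p/8)^\kappa\big).$$
Up to positive factors, the limiting conditional profits for the three recommendations are
$$\Phi_3=\tfrac12f_{2/3}+\tfrac{\pi_1}{10}f_{4/3},\qquad \Phi_{1/2}=\tfrac{9\pi_1}{10}f_{4/3}+\tfrac{2\pi_2}mf_m,\qquad \Phi_0=\tfrac12f_{2/3}+\big(1-\tfrac2m\big)\pi_2f_m.$$

Since $f_{2/3}'(3)<0<f_{4/3}'(3)$, the equation $\Phi_3'(3)=0$ determines $\pi_1>0$, independently of $m$. Next, $f_{4/3}'(1/2)>0$ and $f_m'(1/2)\sim-16^{-\kappa}m^{\kappa+1}$. For large $m$, the equation $\Phi_{1/2}'(1/2)=0$ thus determines a positive $\pi_2=O(m^{-\kappa})$. Consequently
$$\Phi_0'(0)=-\tfrac19+O(m^{2-\kappa}).$$
Because $\kappa>2$, we can fix $m$ so that this is negative. Each recommendation is then the unique maximizer of its limiting profit. The two positive maximizers have negative second derivative, and the maximizer $0$ has negative first derivative.

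For finite $n$, choose $\pi_1$ and $\pi_2$ to satisfy the two first-order conditions exactly. These weights converge to the values above. By $C^2$ convergence, the recommendations are optimal on any fixed interval $[0,Z]$ with $Z>3$, once $n$ is large.

Finally, choose $Z>3$ so that $2mr-c(r)<0$ for all $r\ge Z/2$. For large $n$ and in every state, a bid $\zeta\ge Z$ gives $\tilde p\le2m$ and $nq\ge Z/2$. Its profit is negative, so it is worse than bidding zero. The recommendations therefore form a correlated equilibrium whose price takes the three values $2/3$, $4/3$ and $m$. ■
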